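\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\uc}{\operatorname{uc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\poly}{\operatorname{poly}}

\title{Which Trend to Subtract: A Sharp Computational Threshold\\ for Two-Stage Time Series Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study forecasters that, like Hopformer, subtract a combination of regression experts and then forecast the residual from its own history. The combination with the best regression fit need not give the best final forecast, and we ask when the latter can be computed. The answer depends on the white-noise floor $a$, the share of variance that is white in every combination of the target and the experts. For one-step linear forecasts with a long context, there is a sharp threshold at $a_c=(\sqrt{33}-1)/16\approx0.2965$. If $a\ge a_c$, alternating the two stages converges to the global optimum at a dimension-free rate, under arbitrary misspecification. For every $a<a_c$, approximating the optimum within some constant factor is NP-hard. For horizon $H$, the transition occurs at $1-a\asymp H^{-1/2}$. If the context may be shorter than the memory of the process, the problem is hard for every $a<1$. Finally, fitting the stages in sequence loses at most a factor $1/a$, and no polynomial-time algorithm improves this exponent as $a\to0$ unless $\mathrm P=\mathrm{NP}$.
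\end{abstract}

\section{Introduction}
A univariate forecaster can be given access to covariates by regressing them out first. Hopformer~\citep{hop} does this for a panel: Stage~I aggregates regression experts into a shared trend, and Stage~II sees only the residual history. Stage~I is scored by contemporaneous squared error, and the accompanying theory benchmarks the pipeline against the residual of the conditional mean. Yet the same backbone with no trend at all has lower error on four of that paper's six datasets. Subtracting a trend changes how predictable a series is, as well as how large it is. This raises a question about the architecture: can one find the trend whose residual is easiest to forecast?

We show that this problem has a computational phase transition. The control parameter is a lower bound $a$ on the spectral density, relative to the variance, of every combination of the target and the experts. For one-step forecasts and $a\ge a_c=(\sqrt{33}-1)/16$, the square root of the optimal forecasting risk is a \emph{norm} of the coefficient vector. Refitting the stages in turn then solves the joint problem, although that problem is not jointly convex. The inequality behind this fact is tight on arbitrarily narrow frequency bands. Below $a_c$, many bands can therefore violate it independently, and we use them to encode Max-Cut. Thus the constant at which convexity fails is also the constant at which every efficient algorithm fails, unless $\mathrm P=\mathrm{NP}$.

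We then determine how the horizon and the context affect the answer. With horizon $H$, the predictable share $1-a$ that can be tolerated is of exact order $H^{-1/2}$. A short context removes the tractable phase altogether, and a weak seasonal component whose period just exceeds the context is enough to cause this. For small $a$, the worst-case guarantee of sequential fitting is essentially the best available in polynomial time. The positive results concern population risk with linear residual forecasters. The hard instances are Gaussian and finitely dependent, so the negative results also cover nonlinear backbones.

\section{Related Work}
\paragraph{Residual Forecasting}
Hopformer's risk bound~\citep{hop} tracks the error of a trend relative to the conditional mean, and does not optimize the trend for the second stage. Lian et al.~\citep{lian} report experiments in which a much smaller residual fails to give a better hybrid forecast. Neural regressions have been trained jointly with models of their errors~\citep{sun,jensen}.

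\paragraph{Regression with Autocorrelated Errors}
For linear stages, the alternation that we analyze is due to Cochrane and Orcutt~\citep{co}. Its limit points are stationary under general conditions~\citep{ok}, and multiple solutions can occur~\citep{dgl,bk}. The closest positive result that we know is that of S\"oderstr\"om~\citep{sod}, who obtains a unique minimum for a correctly specified model at sufficiently high signal-to-noise ratio. Later characterizations of uniqueness also take the true system to lie in the model class~\citep{bbg}. We assume neither a correct model nor exogenous covariates, and obtain an explicit constant, a global rate, and matching hardness. We know of no earlier computational threshold for this problem.

\paragraph{Products of Quadratic Forms and Hardness}
Our one-step objective is a geometric mean of quadratic forms. Zhao~\citep{zhao} and Lin and Sinnamon~\citep{ls} prove convexity of finite products under condition-number bounds that depend on the number of factors. Our condition is one-sided and allows a continuum of factors. General multiplicative and weighted rank-one problems are NP-hard~\citep{matsui,gg}, but these results do not address a prescribed noise floor. Three ideas in our reductions are borrowed. Reducing from Max-Cut with two-state gadgets that exist exactly beyond a threshold follows Sly~\citep{sly}. The seasonal component in Theorem~\ref{thm:short} is modeled on Rakhmanov's counterexample to Steklov's conjecture~\citep{rakh}. The gap amplification in Theorem~\ref{thm:small} follows Feldman et al.~\citep{fgkp}.

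\section{Method}
\subsection{Setup}
\paragraph{Problem Formulation}
A panel has targets $Y_{i,t}$ and covariates $Z_{i,t}$ for $i=1,\dots,N$. The experts $g_1,\dots,g_M$ are fixed. A shared trend $m_\theta=\sum_j\theta_jg_j$ leaves residuals $R_{i,t}=Y_{i,t}-m_\theta(Z_{i,t})$. With context $L$, horizon $H$, and a shared residual forecaster $F$, the composite forecast is
\[
\widehat Y_{i,t:t+H-1}=m_\theta(Z_{i,t:t+H-1})+F(R_{i,t-L:t-1}).
\]
This is Hopformer's prediction rule when clipping is inactive. Its end-to-end risk is the expected squared error, summed over leads and averaged over series.

\paragraph{Spectral Form of the Risk}
Let $X_{i,t}=(Y_{i,t},g_1(Z_{i,t}),\dots,g_M(Z_{i,t}))$ be centered and weakly stationary, with bounded spectral density. For $v\in\RR^{M+1}$, let $f_v(\omega)$ be the spectral density of $v^\top X_{i,t}$, averaged over $i$. It is a quadratic form in $v$, with associated bilinear form $f_{uv}$. We write $\int$ for the average over $\omega\in[-\pi,\pi]$ and set $z=e^{\mathrm i\omega}$. The average variance $\|v\|^2:=\int f_v$ is assumed positive for $v\ne0$. Inner products refer to this norm, while $|v|$ denotes the Euclidean norm.

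The trend $m_\theta$ corresponds to $v=(1,-\theta)$. A linear forecast at lead $h$ has error filter $A_h(z)=1-\sum_{k=h}^{h+L-1}\phi_{h,k}z^k$, with square-summable coefficients if $L=\infty$. The best risk for a given trend, and the joint optimum, are
\[
\Phi(v)=\Phi_{L,H}(v):=\sum_{h=1}^H\min_{A_h}\int|A_h|^2f_v,
\qquad
\Phi^\star:=\min_\theta\Phi(1,-\theta).
\]

\subsection{Sequential and Alternating Fits}
The \emph{sequential fit} $v^{(0)}$ minimizes $\|(1,-\theta)\|$. It is the population least-squares target of Hopformer's Stage~I, and equals the conditional mean whenever that is a shared combination of the experts.

For $L=\infty$ and $H=1$, the Kolmogorov--Szeg\H{o} formula gives $\Phi(v)=\exp\int\log f_v$, and the optimal filter satisfies $|A|^2=\Phi(v)/f_v$. The \emph{alternating fit} trains Stage~II on the current residual and then regresses the filtered target on the filtered experts:
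\begin{equation}\label{eq:alt}
v^{(k+1)}=\operatorname*{arg\,min}_{v=(1,-\theta)}\int\frac{f_v}{f_{v^{(k)}}}.
\end{equation}

\section{Theoretical Analysis}
\subsection{Setting}
\begin{assumption}[White-noise floor]\label{ass}
For some $a\in(0,1)$, we have $f_v(\omega)\ge a\|v\|^2$ for all $v$ and almost all $\omega$.
\end{assumption}

This assumption is in force throughout. It allows arbitrarily sharp seasonal peaks and dependence between the residual and past or future covariates. Since $\int|A_h|^2\ge1$ and $A_h=1$ is admissible,
\begin{equation}\label{eq:sandwich}
aH\|v\|^2\le\Phi(v)\le H\|v\|^2,
\qquad\text{and hence}\qquad
\Phi(v^{(0)})\le\Phi^\star/a.
\end{equation}

\paragraph{The computational problem.}
The parameters $a$ and $H$ are fixed. An input is a list of rational symmetric matrices $\Gamma_0,\dots,\Gamma_q$, with $q\ge1$, such that $f_v=v^\top(\Gamma_0+2\sum_{k=1}^q\Gamma_k\cos k\omega)v$ satisfies Assumption~\ref{ass}. A finite $L$ is given in unary. A \emph{factor-$\alpha$ solution} is a $\theta$ with $\Phi(1,-\theta)\le\alpha\Phi^\star$. We call joint training \emph{tractable} if a factor-$(1+\varepsilon)$ solution can be found in time polynomial in the input length and $\log(1/\varepsilon)$. We call it \emph{hard to approximate} if finding one is NP-hard for some fixed $\varepsilon>0$.

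Every input is realized by a single stationary, $q$-dependent Gaussian series whose experts are the covariate coordinates. Linear forecasters are optimal for such a series, so hardness persists when $F$ is an arbitrary measurable map.

\subsection{The One-Step Threshold}
Put $c_a:=a-(1-a)/(8a)$. This increasing function of $a$ vanishes at $a_c:=(\sqrt{33}-1)/16$.

\begin{theorem}[Sharp threshold]\label{thm:main}
Let $L=\infty$ and $H=1$.
\begin{enumerate}
\item[(a)] If $a\ge a_c$, then $\sqrt\Phi$ is a norm and joint training is tractable. Moreover, the iterates~\eqref{eq:alt} satisfy
\[
\frac{\Phi(v^{(k)})}{\Phi^\star}-1\le\frac1a\min\Bigl\{(1-a^3c_a)^k,\ \frac{16}{a^2k}\Bigr\},\qquad k\ge1.
\]
\item[(b)] If $a<a_c$, then joint training is hard to approximate.
\end{enumerate}
\end{theorem}

The rate does not involve the number of experts, the number of series, or the height of the spectral peaks. The infinite context can be replaced by one that is long relative to the memory: by Lemma~\ref{lem:trunc}, any $L\ge(3q^2/a)\log(3q/(a\varepsilon))$ changes every risk by at most a factor $1+\varepsilon$. The two parts are proved in Appendices~\ref{app:convex} and~\ref{app:long}.

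\subsection{Horizon and Context}
\begin{theorem}[Long horizons]\label{thm:horizon}
Let $L=\infty$.
\begin{enumerate}
\item[(a)] If $1-a\le1/(10\sqrt H)$, then $\sqrt\Phi$ is a norm and joint training is tractable.
\item[(b)] If $1-a\ge14/\sqrt H$ or $a<a_c$, then joint training is hard to approximate.
\end{enumerate}
\end{theorem}

\begin{theorem}[Short contexts]\label{thm:short}
Let $L$ be finite.
\begin{enumerate}
\item[(a)] If $1-a\le1/(10\sqrt L)$, then $\sqrt\Phi$ is a norm for every $H$.
\item[(b)] For $H=1$ and every fixed $a<1$, joint training with $L$ as part of the input is hard to approximate.
\end{enumerate}
\end{theorem}

In particular, when every series is $99\%$ white noise, one-step joint training is easy with a long context and NP-hard with a short one. Both theorems come from the gain $|A_h|^2$ of the optimal filter. With $L=\infty$ and $H=1$, this gain is at most $1/a$. A long horizon or a truncated context can make it large on a narrow band, where changes in the trend then have a disproportionate effect. See Appendices~\ref{app:gain}--\ref{app:short}.

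\subsection{Optimality of the Sequential Fit}
\begin{theorem}[Small floors]\label{thm:small}
Let $L=\infty$ and $H=1$. For every $\varepsilon\in(0,1)$ and every sufficiently small $a$, finding a factor-$a^{-(1-\varepsilon)}$ solution is NP-hard.
\end{theorem}

By~\eqref{eq:sandwich}, the best polynomial-time factor is therefore $a^{-1+o(1)}$ as $a\to0$, unless $\mathrm P=\mathrm{NP}$. It is attained by a Stage~I that ignores the time order of the data. The proof is in Appendix~\ref{app:small}.

\section{Examples}
\paragraph{The conditional mean can be the wrong trend.}
Fix $a<1/2$ and put $y=1/(2(1-a))$. Let $W,W',V$ be independent unit-variance Gaussian processes, where $W,W'$ are white and $V$ has a flat spectrum on a narrow band. Set
\[
Y=\sqrt{1-a}\,V+\sqrt a\,W,\qquad Z=\sqrt{1-y}\,Y+\sqrt y\,W'.
\]
Assumption~\ref{ass} holds for the expert $g(Z)=Z$. As the band shrinks, the one-step risk of forecasting $Y$ directly tends to $a$. The residual of the exact conditional mean is $yY-\sqrt{y(1-y)}\,W'$, whose risk tends to $ay^2+y(1-y)=1/(4(1-a))$. The ratio $1/(4a(1-a))$ shows that~\eqref{eq:sandwich} has the right order. At $a=0.3$, inside the tractable phase, subtracting the conditional mean is $19\%$ worse than subtracting nothing.

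\paragraph{Markov panels.}
Suppose the panel snapshots form a stationary Markov chain whose transition operator $\mathsf P$ has norm $r<1$ on centered square-integrable functions. For such a function $\xi$, put $\zeta=(I-z\mathsf P)^{-1}\xi$. Its spectral density is
\[
\re\langle(I-z\mathsf P)\zeta,(I+z\mathsf P)\zeta\rangle_{L^2}=\|\zeta\|_{L^2}^2-\|\mathsf P\zeta\|_{L^2}^2\ge\frac{1-r}{1+r}\|\xi\|_{L^2}^2 .
\]
Theorem~\ref{thm:main}(a) thus applies to every pool of square-integrable experts, however nonlinear, once $r\le0.54$.

\section{Discussion and Conclusion}
We located the boundary between easy and hard joint training of a trend and its residual forecaster, exactly for one step and up to constants for long horizons. The hardness comes from the residual interface. Regressing on all lags of all expert outputs is ordinary least squares, but it gives the temporal model the covariate inputs that Hopformer is designed to withhold. The exact threshold for $H\ge2$ remains open, as do positive results for nonlinear forecasters of non-Gaussian series.

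\appendix
\section{Theory for Joint Training}
\subsection{Cited Results}
We use three published facts.

\paragraph{Linear prediction~\citep{pour}.}
Let $f$ be even, bounded, and bounded away from zero. Its outer factor is
\[
\psi=\sum_{k\ge0}\psi_kz^k=\exp\Bigl(\frac{\beta_0}2+\sum_{k\ge1}\beta_kz^k\Bigr),\qquad \beta_k=\int\cos(k\omega)\log f,
\]
and $|\psi|^2=f$. For $L=\infty$, the optimal lead-$h$ filter is $\psi^{(h)}/\psi$, where $\psi^{(h)}=\sum_{k<h}\psi_kz^k$. The optimal total risk is $\mathcal R(f)=\sum_{h\le H}\sum_{k<h}\psi_k^2$, which is a smooth function of $\beta_0,\dots,\beta_{H-1}$.

\paragraph{Convex minimization~\citep[Theorem 4.3.13]{gls}.}
A convex function on $\RR^M$, given by an oracle that evaluates it to any requested accuracy, can be minimized over a ball to additive error $\varepsilon$ in oracle time polynomial in $M$, the encoding length of the ball, and $\log(1/\varepsilon)$.

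\paragraph{Max-Cut~\citep{berman}.}
Let $\uc(G)$ be the least number of edges left uncut by a bipartition of $G$. There is $\gamma>0$ such that, given an $n$-vertex graph of maximum degree $3$ and an integer $k\ge0$, it is NP-hard to distinguish $\uc(G)\le k$ (the \emph{yes} case) from $\uc(G)\ge k+\gamma n$ (the \emph{no} case).

\subsection{Two Approximation Lemmas}
\begin{lemma}[Truncation]\label{lem:trunc}
For every input, $\Phi_{\infty,H}\le\Phi_{L,H}\le\bigl(1+(3q/a)e^{-aL/(3q^2)}\bigr)\Phi_{\infty,H}$. If $\sqrt\Phi$ is convex for all inputs with floor $a$, joint training is tractable.
\end{lemma}
\begin{proof}
Take $\|v\|=1$ and $b=3q$, so that $a\le f_v\le b$. Let $T$ be the Toeplitz matrix of $f_v$ of order $L+H$, and let $P_L$ be the leading $H\times H$ block of $T^{-1}$. By the Schur complement formula, $\Phi_{L,H}(v)=\operatorname{tr}P_L^{-1}$. Expand $T^{-1}=b^{-1}\sum_{k\ge0}(I-T/b)^k$. All terms are positive semidefinite. Since $T$ has bandwidth $q$, the leading blocks of the terms with $kq\le L$ do not change when $L$ increases. Hence $P_{L'}\preceq P_L+a^{-1}e^{-aL/(qb)}I$ for $L'\ge L$. Use $I\preceq bP_L$, invert, and let $L'\to\infty$.

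Thus $\Phi$ can be evaluated to any number of bits in polynomial time. By~\eqref{eq:sandwich}, the minimizers lie in a ball of radius $2^{\poly}$ and $\Phi^\star\ge2^{-\poly}$, where $\poly$ is polynomial in the input length. Convex minimization now applies.
\end{proof}

Our reductions produce \emph{ideal models}. These are even spectral measures depending quadratically on $v$, with $|v|^2/\poly(n)\le\|v\|^2\le\poly(n)|v|^2$, whose autocovariances can be computed to inverse-polynomial accuracy in polynomial time. If $L=\infty$, we require densities of total variation at most $\poly(n)\|v\|^2$. Otherwise we allow atoms and require $L\le\poly(n)$.

\begin{lemma}[Finite memory]\label{lem:finite}
Fix $a'>a$ and $\xi>0$. From an ideal model with floor $a'$, one can compute in polynomial time an input with floor $a$ that changes every $\Phi(v)$ by a factor in $[1-\xi,1+\xi]$.
\end{lemma}
\begin{proof}
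Take the Fej\'er mean of degree $q$, which multiplies the lag-$k$ autocovariance by $(1-|k|/(q+1))_+$. The Fej\'er kernel is a probability density, so this preserves variances and the floor. Let $\|v\|=1$. If $L=\infty$, then $f_v$ moves by at most $\poly(n)(\log q)/q$ in $L^1$. So does $\log f_v$, since both densities are at least $a'$. The coefficients $\beta_0,\dots,\beta_{H-1}$ stay in a fixed compact set, on which $\mathcal R$ is Lipschitz and at least $a'$. If $L$ is finite, the Toeplitz matrix is at least $a'I$ and moves by at most $(L+H)^2/q$ in operator norm. In both cases a polynomial $q$ suffices. Rounding the autocovariances to inverse-polynomial accuracy then changes every $f_v$ by a uniformly small relative amount.
\end{proof}

To prove hardness, it therefore suffices to build ideal models in which $\Phi^\star$ lies below one computable value in the yes case and above a value larger by a constant factor in the no case. Evaluating $\Phi$ at an approximate solution then decides between the cases. Hardness for one floor implies hardness for all smaller floors, and our conditions have slack, so we may take $a$ rational and all constants computable.

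\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:convex}
\emph{Step 1 (convexity).}
Let $S=\sqrt\Phi$, which is even, homogeneous of degree one, and smooth and positive away from $0$. The form $\bar f_v:=f_v-a\|v\|^2$ is positive semidefinite. For orthonormal $u,v$, Cauchy--Schwarz for this form gives
\begin{equation}\label{eq:cs}
f_{uv}^2\le\bar f_u\,(f_v-a),\qquad\text{while}\qquad\int\bar f_u=1-a.
\end{equation}
Differentiate $\log S(v+su)=\frac12\int\log(f_v+2sf_{uv}+s^2f_u)$ twice at $s=0$:
\[
\frac{S''}{S}\ge(\log S)''=\int\Bigl(\frac{f_u}{f_v}-\frac{2f_{uv}^2}{f_v^2}\Bigr)
\ge a\int\frac1{f_v}+\int\bar f_u\,\frac{2a-f_v}{f_v^2}\ge a-\frac{1-a}{8a}=c_a.
\]
The last step uses Jensen's inequality and the identity $(2a-y)/y^2+1/(8a)=(y-4a)^2/(8ay^2)$. The Hessian of $S$ at $v$ annihilates $v$. By homogeneity, for all $u$ and all $v\neq0$,
\begin{equation}\label{eq:hess}
D^2S(v)[u,u]\ge c_a\,S(v)\,\|u^\perp\|^2/\|v\|^2,
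\end{equation}
where $u^\perp$ is the component of $u$ orthogonal to $v$. For $a\ge a_c$, $S$ is convex along lines that avoid $0$, and hence everywhere by continuity. It is therefore a norm, and Lemma~\ref{lem:trunc} gives tractability.

\emph{Step 2 (curvature among trends).}
Rescale the process so that $\|v^{(0)}\|=1$. The trends form the plane $v^{(0)}+\mathcal U$, where $\mathcal U$ consists of the vectors with first coordinate $0$ and is orthogonal to $v^{(0)}$. By~\eqref{eq:sandwich}, every trend with $\Phi\le1$ lies in the ball $\mathcal B=\{v\in v^{(0)}+\mathcal U:\|v\|^2\le1/a\}$. For $v\in\mathcal B$ and $u\in\mathcal U$, we have $\langle u,v\rangle^2\le\|u\|^2(\|v\|^2-1)$, so $\|u^\perp\|^2\ge\|u\|^2/\|v\|^2$. Together with~\eqref{eq:hess} and $S(v)\ge\sqrt a\|v\|$, this shows that $S$ is $a^2c_a$-strongly convex on $\mathcal B$.

\emph{Step 3 (descent).}
Let $v=v^{(k)}$, and let $\nabla S$ be the gradient of $S$ at $v$ within the plane. The quadratic $Q(v')=\Phi(v)\int f_{v'}/f_v$ is the risk of the current filter. It majorizes $\Phi$ and touches it at $v$. Hence, for $u\in\mathcal U$,
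\[
Q(v+u)\le\Phi(v)+2S(v)\langle\nabla S,u\rangle+\frac{S(v)^2\|u\|^2}{a\|v\|^2}.
\]
Minimizing over $u$ and using $\|v\|\ge1$ gives $\Phi(v^{(k+1)})\le\Phi(v)-a\|\nabla S\|^2$. In particular, all iterates have $\Phi\le1$ and lie in $\mathcal B$.

Write $\Delta_k=\Phi(v^{(k)})-\Phi^\star$, so that $\Delta_k\le2(S(v)-\sqrt{\Phi^\star})$. Strong convexity gives $\|\nabla S\|^2\ge a^2c_a\Delta_k$. Convexity and $\operatorname{diam}\mathcal B\le2/\sqrt a$ give $\|\nabla S\|^2\ge a\Delta_k^2/16$. Consequently,
\[
\Delta_{k+1}\le(1-a^3c_a)\Delta_k,\qquad \Delta_{k+1}^{-1}\ge\Delta_k^{-1}+a^2/16 .
\]
Since $\Delta_0\le1$ and $\Phi^\star\ge a$, the stated bound follows.\hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:horizon}(a) and~\ref{thm:short}(a)}\label{app:gain}
The Euclidean norm of a vector of nonnegative convex functions is convex. It suffices to show that the square root of each lead-$h$ risk is convex, and, as above, to check this for orthonormal $u,v$.

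\emph{Step 1 (second variation).}
The optimal filter for $v+su$ solves normal equations whose operator is boundedly invertible and polynomial in $s$. It is therefore smooth in $s$, and we write it as $A+sB+O(s^2)$. Optimality gives $\int\re(A\overline{B'})f_v=0$ for every admissible variation $B'$. The risk is thus $\varphi(s)=\varphi+2sd+s^2Q(B)+o(s^2)$, where $\varphi=\int|A|^2f_v$, $d=\int|A|^2f_{uv}$, and
\[
Q(B)=\int\bigl(|A|^2f_u+|B|^2f_v+4\re(A\overline B)f_{uv}\bigr).
\]
Put $C=B-(d/\varphi)A$. Expanding gives $Q(C)=Q(B)-3d^2/\varphi$. Minimizing the integrand pointwise over $C$ and using~\eqref{eq:cs}, we obtain
\[
\sqrt\varphi\,(\sqrt\varphi)''=Q(B)-\frac{d^2}\varphi\ge Q(C)\ge\int|A|^2\Bigl(f_u-\frac{4f_{uv}^2}{f_v}\Bigr)\ge\int|A|^2(a-3\bar f_u).
\]
With $\eta=1-a$, the right side is at least $a-3\eta\sup|A|^2$.

\emph{Step 2 (gain).}
If $L=\infty$, then $\psi_0^2\ge a$ and $\sum_k\psi_k^2=1$. Hence $|A|=|\psi^{(h)}/\psi|\le(1+\sqrt{H\eta})/\sqrt a$. If $L$ is finite, then $a\int|A|^2\le\varphi\le1$, so $|A|\le1+\sqrt{L\eta/a}$. Let $D=H$ in the first case and $D=L$ in the second. Then $\sup|A|^2\le2(1+D\eta)/a$, and convexity holds whenever $a^2\ge6\eta+6D\eta^2$. If $\eta\le1/(10\sqrt D)$, the left side is at least $0.81$ and the right side is at most $0.66$. Lemma~\ref{lem:trunc} gives tractability.\hfill$\square$

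\subsection{A Double-Well Encoding of Max-Cut}
Let $G$ have $n$ vertices and maximum degree $3$. Write $v=(x_0,x)\in\RR\times\RR^n$. For $\delta>0$, let $\lambda_1,\dots,\lambda_J$ list the linear forms $\sqrt3x_0\pm x_i$, two for each vertex $i$, and $\delta(x_i+x_{i'})$, one for each edge $ii'$. Then $J\le7n/2$ and
\begin{equation}\label{eq:forms}
\sum_j\lambda_j(v)^2\le6nx_0^2+(2+6\delta^2)|x|^2.
\end{equation}
For a loss $\ell$ and a constant $\rho>0$, define $E(x)=\rho|x|^2+\sum_j\ell(\lambda_j(1,x))$.

\begin{lemma}[Encoding]\label{lem:cut}
Suppose that (i) $\ell(y)=\log(1+y^2)$ and $\rho<1/4$, or (ii) $\ell(y)=y^2/(1+y^2)$ and $\rho=1/6$. There are constants $W_*$ and $\tau>0$ such that, for all sufficiently small $\delta$ and all $G$,
\[
\bigl|\min E-nW_*-4\tau^2\delta^2\uc(G)\bigr|\le\tau^2\delta^2\gamma n.
\]
Thus $\min E/n$ separates the yes and no cases by $2\tau^2\delta^2\gamma$. Every minimizer has $|x|^2=O(n)$.
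\end{lemma}
\begin{proof}
Vertex $i$ contributes $W(x_i)$, where $W(y)=\rho y^2+\ell(\sqrt3+y)+\ell(\sqrt3-y)$. Put $p=2-y^2\le2$. The two numbers $1+(\sqrt3\pm y)^2$ have product $12+p^2$ and sum $12-2p$. Therefore
\[
\text{(i)}\quad\frac{dW}{dp}=\frac{2p}{12+p^2}-\rho,
\qquad\qquad
\text{(ii)}\quad\frac{dW}{dp}=\frac{p(144-36p-p^3)}{6(12+p^2)^2}.
\]
The first derivative is negative for $p\le0$, increasing on $[0,2]$, and positive at $2$. The second has the sign of $p$. In both cases the coercive function $W$ has exactly two minimizers $\pm\tau\ne0$. Set $W_*=W(\tau)$.

Assigning $\pm\tau$ according to an optimal cut gives $\min E\le nW_*+4\tau^2\delta^2\uc(G)$, since $\ell(y)\le y^2$. Conversely, fix $\zeta\in(0,\tau)$ and call $i$ bad if $\bigl||x_i|-\tau\bigr|>\zeta$. A bad vertex contributes at least $W_*+b$ for some $b=b(\zeta)>0$. Partition the vertices by the sign of $x_i$. Each uncut edge with no bad endpoint contributes at least $\ell(2\delta(\tau-\zeta))$. If $12\tau^2\delta^2\le b$, the excess of each bad vertex covers this amount for all its edges. Hence $E(x)\ge nW_*+\ell(2\delta(\tau-\zeta))\uc(G)$. Since $\ell(y)/y^2\to1$ as $y\to0$ and $\uc(G)\le3n/2$, it remains to choose $\zeta$ and then $\delta$ small. Finally, a minimizer has $\rho|x|^2\le E(0)=O(n)$.
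\end{proof}

In the next two subsections, a small constant $\mu$ is chosen last and $m=\mu/n$. Implied constants may depend on earlier choices, but not on $\mu$ or $G$.

\subsection{Proofs of Theorems~\ref{thm:main}(b) and~\ref{thm:horizon}(b)}\label{app:long}
\begin{proposition}[Hardness criterion]\label{prop:crit}
Let $L=\infty$. Let $f^0\ge1$ be smooth, even, and computable, with $\int f^0<1/a$ and outer factor $\psi$. Put $w(\omega)=\sum_{h\le H}|\psi^{(h)}(z)|^2$. Joint training is hard to approximate if
\begin{equation}\label{eq:crit}
w(0)>\frac{8a}{1-a}\int\frac w{f^0}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1 (construction).}
By~\eqref{eq:crit}, there is $r>2a/(1-a)$ with $\rho:=r\,w(0)^{-1}\int w/f^0<1/4$. Choose $\delta$ as in Lemma~\ref{lem:cut}(i), small enough that $r/(r+2+6\delta^2)>a$. The bands $B_j=\{\pi(j-1)m\le|\omega|<\pi jm\}$, for $j\le J$, each have normalized measure $m$. Let $f^-$ equal $1$ on these bands and $f^0$ elsewhere, and define the ideal model
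\[
f_v=x_0^2f^-+\sigma+\sum_j\lambda_j(v)^2\mathbf 1_{B_j},\qquad\sigma:=rm|x|^2.
\]
Then $f_v\ge x_0^2+rm|x|^2$, while~\eqref{eq:forms} gives $\|v\|^2\le(\int f^0+6\mu)x_0^2+(r+2+6\delta^2)m|x|^2$. For small $\mu$, the floor exceeds $a$ by a constant.

\emph{Step 2 (linearization).}
Since $\mathcal R$ is smooth in $\beta_0,\dots,\beta_{H-1}$, there is a cosine polynomial $\widetilde w$ such that
\begin{equation}\label{eq:lin}
\mathcal R(f)=\mathcal R(f^0)+\int\widetilde w\log\frac f{f^0}+O(\mu^2)
\qquad\text{whenever}\quad\int\Bigl|\log\frac f{f^0}\Bigr|=O(\mu).
\end{equation}
For bounded even $\xi$, using the optimal filters of $f^0$ shows that $\mathcal R(f^0e^{s\xi})\le\int we^{s\xi}$, with equality at $s=0$. The derivatives at $s=0$ agree, so $\widetilde w=w$.

\emph{Step 3 (the optimum).}
Set $x_0=1$ and suppose that $|x|^2=O(n)$. Then $\sigma$, $Jm$, and $m\sum_j\lambda_j^2$ are all $O(\mu)$. Hence~\eqref{eq:lin} applies to both $f_v$ and $f^-$. Moreover, $w=w(0)+O(\mu)$ on the bands. Subtracting the two expansions gives
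\begin{align*}
\Phi(v)-\mathcal R(f^-)
&=\int_{(\cup B_j)^c}w\log\Bigl(1+\frac\sigma{f^0}\Bigr)+\sum_j\int_{B_j}w\log(1+\sigma+\lambda_j^2)+O(\mu^2)\\
&=\sigma\int\frac w{f^0}+w(0)\,m\sum_j\log(1+\lambda_j^2)+O(\mu^2)
=w(0)\,mE(x)+O(\mu^2).
\end{align*}
In particular, $\Phi(1,0)=\mathcal R(f^-)+O(\mu)$. For arbitrary $x$, we have $f_v\ge f^-+\sigma$ and so $\Phi(v)\ge\mathcal R(f^-)+H\sigma$. The minimizers of $\Phi$, like those of $E$, therefore satisfy $|x|^2=O(n)$. We conclude that
\[
\Phi^\star=\mathcal R(f^-)+w(0)\,\mu\,\frac{\min E}{n}+O(\mu^2).
\]
The first term is bounded and computable. For a sufficiently small constant $\mu$, Lemma~\ref{lem:cut} gives the required constant-factor gap.
\end{proof}

\paragraph{Floors below $a_c$.}
For a constant $f^0=b\ge1$, the hypotheses read $8a/(1-a)<b<1/a$. Such a $b$ exists exactly when $8a^2+a-1<0$, that is, when $a<a_c$. This holds for every $H$ and proves Theorem~\ref{thm:main}(b).

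\paragraph{Long horizons.}
Let $\eta=1-a$ satisfy $\eta^2H\ge192$, which includes the case $\eta\ge14/\sqrt H$. Put
\[
\kappa=\sqrt{\eta/(2H)},\qquad\nu=1-1/H,\qquad\psi(z)=1+\frac\kappa{1-\nu z},\qquad f^0=|\psi|^2.
\]
On the closed unit disc $\re\psi>1$, so $\psi$ is outer and $f^0\ge1$. Since $\eta H\ge8$,
\[
\int f^0=1+2\kappa+\frac{\kappa^2}{1-\nu^2}\le1+\frac\eta2+\frac\eta2<\frac1a.
\]
For $h\le H$ we have $\psi^{(h)}(1)\ge\kappa H(1-e^{-h/H})\ge\kappa h/2$. Hence $w(0)\ge\kappa^2H^3/12=\eta H^2/24$. On the other hand, $\int w/f^0\le\int w\le H\int f^0<H/a$. The right side of~\eqref{eq:crit} is therefore less than $8H/\eta\le\eta H^2/24$. This proves Theorem~\ref{thm:horizon}(b).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:short}(b)}\label{app:short}
\emph{Step 1 (constants).}
Choose $\alpha\in(0,\pi/2)$ so that $p_0=\alpha/\pi$ satisfies $1+p_0<1/a$. For $\omega_0\in(\alpha,\pi/2)$, put
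\[
\chi=\frac1{2\pi}\int_{-\alpha}^{\alpha}\cot\frac{\omega_0-\omega'}2\,d\omega',\qquad
K=\Bigl(1-\frac{p_0}2\Bigr)^2+\frac{\chi^2}4,\qquad
r=\frac{K}{3(1-3p_0/4)}.
\]
As $\omega_0\downarrow\alpha$, we have $\chi\to\infty$. Fix $\omega_0$ with $r/(r+4)>a$. Then choose $\delta$ as in Lemma~\ref{lem:cut}(ii), with $r/(r+4+12\delta^2)>a$. Take $1/\mu$ to be an integer and set $L=n/\mu-1$, so that $m=1/(L+1)$.

\emph{Step 2 (construction).}
Let $e(\omega)=\sqrt m\,(e^{\mathrm ik\omega})_{k=0}^L$. The vectors $e(\omega')$ with $\omega'\in2\pi m\mathbb Z\cap[-\alpha,\alpha]$ are orthonormal. Let $\Pi$ project onto their span. It is the covariance of a process of period $L+1$, and its diagonal entries equal $p=p_0+O(\mu)$.

Let $\omega_1,\dots,\omega_J$ be the first $J$ points of $2\pi m(\mathbb Z+\frac12)$ above $\omega_0$. Each equals $\omega_0+O(\mu)$. Let $U$ have the $2J$ orthonormal columns $e(\pm\omega_j)$, and let $\Lambda$ be diagonal with corresponding entries $\lambda_j(v)$. With $\sigma=rm|x|^2$, define
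\[
T_v=(x_0^2+\sigma)I+x_0^2\Pi+U\Lambda^2U^*.
\]
This is the Toeplitz matrix of an ideal model consisting of white noise and sinusoids. Its white part has variance $x_0^2+rm|x|^2$. By~\eqref{eq:forms}, its total variance is at most $(1+p+12\mu)x_0^2+(r+4+12\delta^2)m|x|^2$. For small $\mu$, the floor exceeds $a$ by a constant.

\emph{Step 3 (expansion).}
Set $x_0=1$ and suppose that $|x|^2=O(n)$. Let $b$ be the first standard basis vector, and put
\[
V=((1+\sigma)I+\Pi)^{-1}=\frac{I-\Pi}{1+\sigma}+\frac\Pi{2+\sigma},\qquad y=U^*Vb.
\]
By the Woodbury identity,
\begin{equation}\label{eq:wood}
1/\Phi(v)=b^*T_v^{-1}b=b^*Vb-y^*\Lambda(I+\Lambda U^*VU\Lambda)^{-1}\Lambda y.
\end{equation}
The first term on the right is $1-p/2-(1-3p_0/4)\sigma+O(\mu^2)$.

For $\omega=\pm\omega_j$ and $\omega'$ as in Step~2, we have $e^{\mathrm i(L+1)(\omega'-\omega)}=-1$. Summing a geometric series gives
\[
e(\omega)^*e(\omega')=m\Bigl(1-\mathrm i\cot\frac{\omega-\omega'}2\Bigr)=O(m).
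\]
Hence the squared Frobenius norm of $\Pi U$ is $O(Jm)=O(\mu)$, and $U^*VU=I+O(\mu)$ in operator norm. It follows that $I+\Lambda U^*VU\Lambda$ lies between $(1\pm O(\mu))(I+\Lambda^2)$ in the semidefinite order.

Summing the last display over $\omega'$ gives a Riemann sum, so $e(\pm\omega_j)^*\Pi b=\sqrt m\,(p_0\mp\mathrm i\chi+O(\mu))$. Since $e(\omega)^*b=\sqrt m$, every entry of $y$ has squared modulus $m(K+O(\mu))$. The last quadratic form in~\eqref{eq:wood} is therefore $2Km\sum_j\lambda_j^2/(1+\lambda_j^2)+O(\mu^2)$. By the choice of $r$,
\[
1/\Phi(v)=1-p/2-2KmE(x)+O(\mu^2).
\]

\emph{Step 4 (the optimum).}
Taking $x=0$ gives $\Phi^\star\le(1-p/2)^{-1}+O(\mu)$. For arbitrary $x$, the inequality $T_v\succeq I+\Pi+\sigma I$ gives $\Phi(v)\ge(1-p/2)^{-1}+\sigma$. Thus the minimizers satisfy $|x|^2=O(n)$, and
\[
1/\Phi^\star=1-p/2-2K\mu\,\frac{\min E}n+O(\mu^2).
\]
For small $\mu$, Lemma~\ref{lem:cut} gives a constant-factor gap.\hfill$\square$

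\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}
It suffices to prove the factor $a^{-1+5\varepsilon}$ for $\varepsilon<1/5$. We may assume that $G$ has at least $k+\gamma n$ edges, since otherwise the no case is impossible.

\emph{Step 1 (a robust gap).}
List each form $x_0\pm x_i$ three times, and each form $x_i+x_{i'}$, for an edge $ii'$, once. The list has length $J'\le15n/2$. Put $p_1=(3n+k)/J'$ and $p_2=(3n+k+\gamma n)/J'$. Then $2/5\le p_2\le1$ and $p_2/p_1\ge1+\gamma/5$.

Set $x_0=1$. In the yes case, an optimal cut $x\in\{\pm1\}^n$ leaves at most a fraction $p_1$ of the forms nonzero, each of modulus $2$. In the no case, every $x\in\RR^n$ gives modulus at least $1/2$ to at least a fraction $p_2$. Indeed, every vertex supplies three such forms. A vertex at distance at least $1/2$ from $\{\pm1\}$ supplies three more, which cover its edges. Every other edge left uncut by the signs of $x$ supplies one.

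\emph{Step 2 (tensor powers).}
Fix $d$ with $(1+\gamma/5)^d\ge\varepsilon^{-2}$. Take all $d$-fold tensor products of the listed forms, acting on $v\in(\RR^{n+1})^{\otimes d}$. The coordinate $v_{0\cdots0}$ is the coefficient of the target, and we set it to $1$. In the yes case, $v=(1,x)^{\otimes d}$ leaves at most a fraction $p_1^d$ nonzero, each of modulus $2^d$. In the no case, every $v$ gives modulus at least $2^{-d}$ to at least a fraction $p_2^d$. To see this, contract one index at a time. By Step~1 and homogeneity, at least a fraction $p_2$ of the contractions reduce the modulus of the all-zero coordinate by at most a factor $2$.

\emph{Step 3 (sums).}
Let $R=\lceil1/(\varepsilon p_2^d)\rceil$, which is bounded in terms of $\varepsilon$. List all ordered sums of $R$ tensor forms with coefficients in $\{1,\dots,\lceil1/\varepsilon\rceil\}$. This list has polynomial length. In the yes case, at most a fraction $Rp_1^d\le2\varepsilon$ of the sums are nonzero, and all are bounded by a constant $C=C(\varepsilon)$.

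In the no case, a random sum contains a form of modulus at least $2^{-d}$ with probability at least $1-e^{-1/\varepsilon}\ge1-\varepsilon$. Given all other choices, at most one value of that form's coefficient makes the sum smaller than $c:=2^{-d-1}$ in modulus. At least a fraction $1-2\varepsilon$ of the sums therefore have modulus at least $c$.

\emph{Step 4 (the spectrum).}
Let $V(v)$ be the mean of $\lambda(v)^2$ over the final list. The Gram matrix of the forms in Step~1 dominates the identity, and the final list contains $R$ times every tensor form, so $V(v)\ge|v|^2/\poly(n)$. Partition the circle into symmetric bands of equal measure, one for each $\lambda$. On the band of $\lambda$, set
\[
f_v=2aV(v)+(1-2a)\lambda(v)^2.
\]
For $a\le1/4$, this is an ideal model with variance $V$ and floor $2a$.

At the yes solution, $f_v\le C^2$ everywhere and $f_v\le2aC^2$ on measure at least $1-2\varepsilon$. Hence $\Phi^\star\le C^2(2a)^{1-2\varepsilon}$. In the no case, $V(v)\ge c^2/2$, so $f_v\ge ac^2$ everywhere. Also $f_v\ge c^2/2$ on measure at least $1-2\varepsilon$. Hence $\Phi^\star\ge(c^2/2)(2a)^{2\varepsilon}$. The constants $c$ and $C$ do not depend on $a$, so the ratio of these bounds exceeds $2a^{-1+5\varepsilon}$ for all small $a$. Lemmas~\ref{lem:trunc} and~\ref{lem:finite} complete the proof.\hfill$\square$

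\subsection{Scope}
The results concern stationary population risk under squared loss, with trends in the span of fixed experts. They do not cover clipped aggregates or the optimization of a Transformer, and the hardness statements are worst-case. The positive results tolerate estimated spectra. If $(1-\xi)f_v\le\widehat f_v\le(1+\xi)f_v$ for all $v$, then $\widehat f$ has floor $a(1-\xi)/(1+\xi)$, and the risk of every pair of a trend and a linear forecaster changes by a factor in $[1-\xi,1+\xi]$.

\end{document}
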